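# Minimax Lower Bounds for Pairwise Estimation Under Dependent Informative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An outcome attached to a pair of individuals is observed only when both are sampled. Williams and Savitsky (2018) correct for informative selection with second order weights, assuming that fourth order inclusion probabilities factor into second order ones up to a tolerance $\eta$ of order $1/N$. We ask how well any procedure can do when given the sample and all inclusion probabilities of order at most three.

Consider $N$ individuals in households of size $m$, independent Bernoulli outcomes on the pairs within households, and a fixed sample size $n\le N/2$ proportional to $N$. For $8/n\le\eta\le 1/\{m\min(m,\log N)\}$, the minimax mean squared error has order $\eta$, and pairwise weighting attains it. At a tolerance $\eta\ge 8/n$ of order $1/N$, the minimax error has order $1/N$ for every $2\le m\le N/\log N$, although simple random sampling gives $1/(Nm)$. For larger households our bounds differ by at most a factor of order $\log N$.

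The lower bound comes from an explicit design whose first three orders of inclusion probabilities equal those of simple random sampling for every realized population. Its data nevertheless imitate a simple random sample from a different, nearby model.

## 1. Introduction

An analyst who fits a model to survey data wants to learn the distribution that generated a population of $N$ units. The sampling design may depend on the population values, and the analyst usually knows this dependence only through inclusion probabilities of low order. Savitsky and Toth (2016) build a pseudo posterior from first order probabilities. Williams and Savitsky (2018), hereafter WS, use second order probabilities, with the aim of studying pairs such as spouses.

The central design condition of WS, their (A6), requires $\pi_{ijk\ell}/(\pi_{ij}\pi_{k\ell})$ to lie within $C_4/N$ of one. Their Theorem 2.1, stated for outcomes attached to single units, bounds the expected pseudo posterior mass beyond a distance of order $\xi$ from the truth. The leading term of the bound has order $1/(N\xi^2)$.

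For inference about pairs, three improvements seem possible:

1. If each unit belongs to $d$ pairs, there are $Nd/2$ outcomes, so $Nd$ might replace $N$.
2. The polynomial tail comes from Chebyshev's inequality and might be made exponential.
3. A better procedure might need no fourth order condition.

We determine when each is possible, apart from one gap described in Section 1.2.

### 1.1 Examples

*Example 1.* The application in WS relates the alcohol use of a person to that of their spouse. Each unit belongs to one pair, and the outcome records the behavior of both members, for instance whether both drink.

*Example 2.* In a household, dormitory or school of $m$ people, an outcome may describe the relationship between two members, for instance whether they attend the same events. If it is derived from both interviews, it is observed only for sampled pairs. Each unit then belongs to $d=m-1$ pairs.

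### 1.2 Population Model Estimation

Our results involve the radius

$$r=\{d\min(d,\log N)\}^{-1/2}.$$

Theorem 2.1 applies to any two models with independent pair outcomes whose likelihood ratio on each pair is within $\epsilon$ of one, where $\epsilon$ is at most a small multiple of $r$. It gives a design of fixed size $n\le N/2$ under which data from the first model are close in total variation to a simple random sample from the second. The design matches simple random sampling exactly through order three, and to relative error $O(\epsilon^2)$ at order four.

Section 3 applies this to Bernoulli outcomes in households, with $n$ proportional to $N$ and tolerance $\eta\ge 8/n$. Procedures may use inclusion probabilities through order three.

- For $\xi$ up to a small multiple of $r$, the minimax probability of an error of size $\xi$ has order $\min(1,\eta/\xi^2)$. The pairwise pseudo posterior attains this order.
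- The minimax mean squared error lies between constant multiples of $\min(\eta,r^2)$ and $\min(\eta,1/d)$.
- Even with exact agreement through order three, households of bounded size admit no uniformly consistent estimator unless the fourth order tolerance tends to zero.

The risk bounds match when $\eta\le r^2$ or $d$ is bounded. Otherwise they may differ by a factor of order $\min(d,\log N)$, which we do not remove in general. Theorem 3.3 removes it when all pairs carry outcomes and the fourth order condition is imposed on average. Proposition 3.4 shows that the term $1/(N\xi^2)$ is also unimprovable in the unit-level setting of WS.

### 1.3 Review of Related Results

Williams and Savitsky (2020) extend consistency under first order weights to designs with persistent dependence within clusters. Han and Wellner (2021) obtain limit theorems and pseudo posterior rates under complex designs. Yi, Rao and Li (2016) use pair weights in composite likelihoods, and inverse probability weighting of sampled edges goes back at least to Frank (1977). These works analyze particular estimators.

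Aronow and Lopatto (2026) give minimax bounds for unbiased estimation of a total, and Klusowski and Wu (2018) do so for counting motifs under Bernoulli sampling of vertices. In both, the design is fixed while the population varies. Chen (2026) constructs designs that match simple random sampling through order two but have a non-normal sample total. We need more: the whole distribution of the data must imitate another model, so that no estimator can undo the selection.

The closest lower bound we know is that of Acharya et al. (2022). They show that rewiring the edges at a constant fraction of the vertices of a dense random graph forces an error of order $N^{-1/2}$ in its edge probability. Their vertex-by-vertex coupling is related in spirit to our construction. Our design, however, alters no outcome and must have prescribed inclusion probabilities for every population.

We borrow several devices. Keeping one of two candidates by a sequentially biased coin is familiar from online balancing and thinning (Alweiss, Liu and Sawhney, 2021; Dwivedi and Mackey, 2021). Restoring exact limited independence by mixing appears in Alon, Goldreich and Mansour (2003). Our covariance bound uses a spectral gap theorem of Anari et al. (2024).

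## 2. Limits of Pairwise Weighting Under Informative Sampling

### 2.1 Pseudo Posterior Distribution

Let $U=\{1,\dots,N\}$ with $N$ even. Let $\mathcal E$ be a set of unordered pairs of units, with each unit in at most $d$ pairs, where $1\le d\le N$. The outcomes $Y=(Y_e)_{e\in\mathcal E}$ are independent.

A *design* is a probability distribution $p(s\mid y)$ on subsets $s\subset U$ of fixed size $n$, where $4\le n\le N/2$. Its inclusion probabilities are

$$\pi_S(y)=\sum_{s\supset S}p(s\mid y).$$

We write srs for simple random sampling without replacement, and $\pi_k^0$ for its inclusion probability of order $k$.

The analyst observes $s$, the outcomes $Y_s=(Y_e:e\subset s)$, and $\pi_S(Y)$ for every $S\subset U$ with $|S|\le3$. A *procedure* $\Pi$ maps these data to a probability distribution on the parameter space. Point estimators are the case of a point mass.

For a model with densities $g_\vartheta$ and a prior $\Pi_0$, the pairwise pseudo posterior is

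$$\Pi^\pi(d\vartheta)\ \propto\prod_{e\in\mathcal E,\ e\subset s}g_\vartheta(Y_e)^{w_e^*}\,\Pi_0(d\vartheta),\qquad w_e^*\propto\frac1{\pi_e},\quad \sum_{e\subset s}w_e^*=n. \tag{1}$$

It equals the prior if no pair is observed. This is the WS construction with a joint density for the pair in place of a product of two marginal densities.

### 2.2 A sequential sampling design

Fix two models $P=\bigotimes_e P_e$ and $Q=\bigotimes_e Q_e$, and put

$$z_e=\frac{dQ_e}{dP_e}(Y_e)-1 .$$

Under $P$ these variables are independent and centered. Assume $|z_e|\le\epsilon\le1/2$.

Arrange the units uniformly at random into $K=N/2$ ordered blocks of two. Let $t(i)$ be the block of unit $i$, and let $\chi_i$ be $1$ for the first unit of a block and $-1$ for the second. A sign vector $\sigma\in\{\pm1\}^K$ selects the sample

$$s(\sigma)=\{i:\chi_i=\sigma_{t(i)}\}.$$

Uniform signs give srs of size $K$. We now condition on the arrangement and bias the signs.

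Let $\mathcal E_t$ consist of the pairs that join block $t$ to an earlier block, so $|\mathcal E_t|\le2d$. For $e=\{i,j\}\in\mathcal E_t$, let $u(e)<t$ be that earlier block and let $\chi_e=\chi_i\chi_j$. Pairs inside one block are never observed and play no role. Define

$$L_t^{\pm}=\prod_{e\in\mathcal E_t:\ \chi_e\sigma_{u(e)}=\pm1}(1+z_e),\qquad \psi_t=L_t^+-L_t^-,\qquad \tilde\mu(\sigma)=2^{-K}\prod_{t=1}^K(1+\sigma_t\psi_t). \tag{2}$$

Each $\psi_t$ is an odd function of $\sigma_1,\dots,\sigma_{t-1}$. Hence $\tilde\mu$ is a signed measure of total mass one. It is also *symmetric*, meaning that $\tilde\mu(-\sigma)=\tilde\mu(\sigma)$.

Fix $\sigma$ and write $s=s(\sigma)$. The quantity $\sigma_t\psi_t$ is a difference of two products. The first runs over pairs with both or neither of their units in $s$, and the second over pairs with exactly one unit in $s$. Averaging over the unobserved outcomes therefore turns $1+\sigma_t\psi_t$ into $\prod_{e\in\mathcal E_t,\,e\subset s}(1+z_e)$. The sets $\mathcal E_t$ are disjoint, so every bounded statistic $T$ satisfies

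$$\mathbb E_P\big[\tilde\mu(\sigma)\,T(s,Y_s)\big]=2^{-K}\,\mathbb E_Q\,T(s,Y_s). \tag{3}$$

Thus $\tilde\mu$ imitates $Q$ exactly, but it may take negative values. To repair this, set $\ell_e=\log(1+z_e)$ and

$$\bar\ell_t=\frac12\sum_{e\in\mathcal E_t}\ell_e,\qquad A_{tu}=\frac12\sum_{e\in\mathcal E_t:\ u(e)=u}\chi_e\ell_e,\qquad h=A\sigma .$$

Then $\log L_t^\pm=\bar\ell_t\pm h_t$ and $\psi_t=2e^{\bar\ell_t}\sinh h_t$. Fix a smooth, odd, compactly supported function $\varphi$ with $|\varphi|\le1/4$ and $\varphi(x)=2\sinh x$ for $|x|\le1/10$. Define

$$\psi_t^*=\min(e^{\bar\ell_t},2)\,\varphi(h_t),\qquad \mu(\sigma)=2^{-K}\prod_{t=1}^K(1+\sigma_t\psi_t^*). \tag{4}$$

Since $|\psi_t^*|\le1/2$, this is a symmetric probability distribution with full support. For a set $S$ of blocks we write $\sigma_S=\prod_{t\in S}\sigma_t$, and call its expectation a moment of order $|S|$.

### 2.3 Main result

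Each of the following conditions is required to hold for every $y$.

**(B1)** (Pair probabilities bounded below) $\pi_{ij}\ge1/\gamma$ for all $i\ne j$.

**(B2)** (Fourth order factorization) For all distinct $i,j,k,\ell$,
$$\left|\frac{\pi_{ijk\ell}}{\pi_{ij}\pi_{k\ell}}-1\right|\le\eta .$$

**(B3)** (Exact agreement with srs through order three) $\pi_S=\pi^0_{|S|}$ whenever $|S|\le3$.

**(B4)** (Approximate agreement at order four) $|\pi_S/\pi_4^0-1|\le\eta$ whenever $|S|=4$.

Let $\mathcal D(\eta)$ be the class of designs satisfying (B1) and (B2). Let $\mathcal S(\eta)$ be the class satisfying (B3) and (B4).

Condition (B1) is (A4) of WS, and it implies their (A5). Condition (B2) with $\eta=C_4/N$ is their (A6). We read (A6) as a bound of this size on four distinct units, since allowing overlaps or requiring $o(1/N)$ would exclude srs itself. Their (A7) holds when $n/N$ has a positive limit.

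Direct calculation gives $1-4/n\le\pi_4^0/(\pi_2^0)^2\le1$. If $n\ge fN$ and $\gamma\ge2/f^2$, it follows that

$$\mathcal S(\eta)\subset\mathcal D(\eta+4/n). \tag{5}$$

**Theorem 2.1.** *For each $\alpha_0\in(0,1)$ there are positive constants $b$, $C_1$ and $N_0$, depending only on $\alpha_0$, with the following property. Let $N\ge N_0$ be even and $4\le n\le N/2$. Suppose that*

$$\left|\frac{dQ_e}{dP_e}-1\right|\le\epsilon\le br\qquad\text{for every }e\in\mathcal E .$$

*Then for every $\alpha\in(0,\alpha_0]$ there is a design $p\in\mathcal S(C_1\alpha\epsilon^2)$ such that every statistic $T(s,Y_s)\in[0,1]$ satisfies*

$$\mathbb E_{P,p}\,T\ \ge\ \alpha\left(\mathbb E_{Q,\mathrm{srs}}\,T-\frac1N\right). \tag{6}$$

*In particular, the two distributions of the data are within total variation distance $1-\alpha+1/N$.*

*Proof.* The enabling lemmas are in Appendix A. Suppose first that $n=K$. Given the arrangement, let $\mathcal G$ be the set of populations for which

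- the second moments of $\mu$ are at most $60\epsilon$ in absolute value;
- the fourth moments of $\mu$ are at most $4000\epsilon^2$ in absolute value;
- $\mathbb E_\mu\sigma\sigma^\top\preceq(1+C_0b)I$, where $C_0$ is the absolute constant of Lemma A.3.

Lemmas A.2 and A.3 give $P(\mathcal G^c)\le3N^{-4}$. Take $b$ small enough for those lemmas and for $C_0b\le(1-\alpha_0)^2/5$.

On $\mathcal G$, Lemma A.4 supplies a distribution $\nu$ such that $\alpha\mu+(1-\alpha)\nu$ has zero moments of orders one, two and three. The fourth moments of this mixture are bounded in absolute value by

$$4000\,\alpha\epsilon^2+\frac{C\alpha^2\epsilon^2}{1-\alpha}\ \le\ \frac{C_1}{2}\,\alpha\epsilon^2 .$$

The design draws $\sigma$ from this mixture on $\mathcal G$ and uniformly otherwise. It returns $s(\sigma)$.

For a set $S$ of units,

$$\mathbf 1\{S\subset s(\sigma)\}=\prod_{i\in S}\frac{1+\chi_i\sigma_{t(i)}}2$$

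is a polynomial of degree at most $|S|$ in $\sigma$. If $|S|\le3$, its expectation is the same as under uniform signs, and averaging over arrangements gives (B3).

If $|S|=4$, the two expectations can differ only when $S$ meets four blocks. The difference is then $\pm1/16$ times the corresponding fourth moment. Since $\pi_4^0\ge1/32$ for large $N$, (B4) holds with $\eta=C_1\alpha\epsilon^2$.

Finally, discarding nonnegative terms and using (3) gives

$$\mathbb E_{P,p}T\ \ge\ \alpha\Big\{\mathbb E_{Q,\mathrm{srs}}T-\mathbb E_P\|\mu-\tilde\mu\|_1-P(\mathcal G^c)\Big\}. \tag{7}$$

Lemma A.1 bounds the middle term by $N^{-9}$, which proves (6).

If $n<K$, take a simple random subsample of size $n$ from $s(\sigma)$. This multiplies all inclusion probabilities of a given order by the same constant, so (B3) and (B4) are preserved. Inequality (6) follows by averaging $T$ over the subsamples. ∎

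The theorem allows arbitrary outcome spaces and a different distribution for every pair. It covers, for example, logistic regression on fixed bounded pair covariates, where a change of order $\epsilon$ in a coefficient meets the likelihood ratio condition.

## 3. Population Model

Throughout this section, fix $f\in(0,1/2]$ and $\gamma\ge2/f^2$. Assume that $N$ is even and sufficiently large, and that $fN\le n\le N/2$. The positive constants $c$ and $C$ depend only on $f$ and $\gamma$, and may change between occurrences.

### 3.1 Pairs within households

Partition $U$ into households of size $m\ge2$, and let $\mathcal E$ contain all pairs within households. Then $d=m-1$ and $|\mathcal E|=Nd/2$. The outcomes are independent Bernoulli$(\theta)$ variables with $\theta\in[0,1]$, and the prior in (1) is uniform.

Let $\hat\theta$ be the proportion of ones among the observed pairs, weighted by $1/\pi_e$. Let $\bar Y$ be the unweighted proportion. Set both to $1/2$ if no pair is observed.

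**Theorem 3.1.**

*(a) If $\eta\ge8/n$, then for every $p\in\mathcal D(\eta)$, every $\theta$ and every $\xi>0$,*

$$\mathbb E_{\theta,p}\,\Pi^\pi(|\vartheta-\theta|\ge\xi)\ \le\ C\min(1,\eta/\xi^2).$$

*(b) If $\eta>0$ and $0<\xi\le cr$, there is a design $p\in\mathcal S(\eta/2)$ under which every procedure, even one chosen with knowledge of the rule $p$, satisfies*

$$\sup_\theta\ \mathbb E_{\theta,p}\,\Pi(|\vartheta-\theta|\ge\xi)\ \ge\ c\min(1,\eta/\xi^2).$$

*This design belongs to $\mathcal D(\eta)$ when $\eta\ge8/n$.*

*(c) If $\xi\ge2/(f\sqrt m)$, then for every design of size $n$ and every $\theta$,*

$$\Pr(|\bar Y-\theta|\ge\xi)\le2\exp(-f^2Nm\xi^2/4).$$

*Proof.* (a) Put $w_e=\mathbf 1\{e\subset s\}/\pi_e$. Given $Y$, these variables have mean one. Their covariances are bounded in absolute value by $\eta$ for disjoint pairs, and by $\gamma$ for intersecting or equal pairs. Each pair meets at most $2d$ pairs. Hence, for coefficients $|a_e|\le1$ depending only on $Y$,

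$$\operatorname{Var}\Big(|\mathcal E|^{-1}\sum_e a_ew_e\ \Big|\ Y\Big)\le\eta+\frac{4\gamma}N .$$

Apply this to $X=|\mathcal E|^{-1}\sum_e w_e(Y_e-\theta)$ and $Z=|\mathcal E|^{-1}\sum_e w_e$. We have $\mathbb E(Z\mid Y)=1$ and $\mathbb E[\{\mathbb E(X\mid Y)\}^2]\le1/(4|\mathcal E|)$. The identity $\hat\theta-\theta=X+(1-Z)(\hat\theta-\theta)$ then gives

$$\mathbb E(\hat\theta-\theta)^2\le2\,\mathbb EX^2+2\,\mathbb E(1-Z)^2\le4\eta+\frac{17\gamma}{N}. \tag{8}$$

The pseudo posterior is Beta$(1+n\hat\theta,\,1+n-n\hat\theta)$ when a pair is observed, and its second moment about $\hat\theta$ is then at most $1/n$. The event that no pair is observed has probability at most $\mathbb E(1-Z)^2\le C\eta$. Therefore $\mathbb E\int(\vartheta-\theta)^2\,d\Pi^\pi\le C\eta$, and Markov's inequality proves (a).

(b) Let $P$ and $Q$ have parameters $\theta_0=1/2-2\xi$ and $\theta_1=1/2$. For $\xi\le1/8$ their likelihood ratio on each pair is within $\epsilon=8\xi$ of one. Apply Theorem 2.1 with $\alpha_0=1/2$ and

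$$\alpha=\min\Big\{\frac12,\ \frac{\eta}{2C_1\epsilon^2}\Big\}.$$

Lemma A.5 gives the lower bound $\alpha/8$ for the equal mixture of the resulting design and srs. That mixture lies in $\mathcal S(\eta/2)$, and the last assertion follows from (5).

(c) If $m<2/f$, then $\xi>1$ and there is nothing to prove. Otherwise convexity shows that the number of pairs in any sample is at least

$$\frac n2\Big(\frac{nm}N-1\Big)\ \ge\ \frac{f^2Nm}4 . \tag{9}$$

Hoeffding's inequality and a union bound over all samples bound the probability by $2^{N+1}\exp(-f^2Nm\xi^2/2)$. The claim follows because $f^2m\xi^2/4\ge1$. ∎

For a class $\mathcal C$ of designs, let $R(\mathcal C)$ be the minimax mean squared error for $\theta$, with the supremum taken over $\theta\in[0,1]$ and $p\in\mathcal C$.

**Corollary 3.2.** *For $\eta\ge8/n$,*

$$c\min(\eta,r^2)\ \le\ R(\mathcal D(\eta))\ \le\ C\min(\eta,1/d).$$

*For every $\eta\ge0$,*

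$$c\Big\{\frac1{Nd}+\min(\eta,r^2)\Big\}\ \le\ R(\mathcal S(\eta))\ \le\ C\Big\{\frac1{Nd}+\min(\eta,1/d)\Big\}.$$

*Suppose further that an interval has coverage at least $0.9$ for all $\theta$ and all $p\in\mathcal S(\eta)$. Under srs with $\theta=1/2$, its length is at least $c\min(\sqrt\eta,r)$ with probability at least $2/3$.*

*Proof.* Theorem 3.1(b), with $\xi$ a small multiple of $\min(\sqrt\eta,r)$, gives the lower bounds involving $\eta$. The term $1/(Nd)$ is the usual lower bound for $|\mathcal E|$ Bernoulli trials. It applies because srs data are a randomization of the census.

Integrating the tail in Theorem 3.1(c) gives $\mathbb E(\bar Y-\theta)^2\le C/d$ for every design. Together with (8), this proves the first upper bound.

For $p\in\mathcal S(\eta)$, put $W=\sum_{e\subset s}(Y_e-\theta)$. In the expansion of $\mathbb E(W^2\mid Y)$, only terms from disjoint pairs differ from their srs values. Hence

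$$\mathbb EW^2\ \le\ \frac{|\mathcal E|}4+\mathbb E\sum_{e\cap e'=\emptyset}|\pi_{e\cup e'}-\pi_4^0|\ \le\ \frac{|\mathcal E|}4+\eta|\mathcal E|^2. \tag{10}$$

If $m\ge2/f$, then (9) gives $\mathbb E(\bar Y-\theta)^2\le C\{1/(Nd)+\eta\}$. If $m<2/f$, the same bound follows from (5) and (8), because $\hat\theta=\bar Y$ under (B3).

For the interval, take $\theta_0$ and $\theta_1$ as in the proof of Theorem 3.1(b). Use Theorem 2.1 with $\alpha=1/2$ and $\xi$ a small multiple of $\min(\sqrt\eta,r)$. Apply (6) to the indicator that the interval misses $\theta_0$. Under $(\theta_1,\mathrm{srs})$ this event has probability at most $0.2+1/N$. The interval therefore contains both parameters with probability at least $0.7-1/N$. ∎

Take the WS tolerance $\eta=C_4/N$, with a fixed $C_4\ge8/f$. For $m\le N/\log N$ we have $r^2\ge1/N$, so the minimax risk has order $1/N$. At the top of this range, srs has risk of order $(\log N)/N^2$. In the worst case, the additional pairs do not improve the rate.

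The interval bound also supports the WS choice to scale the weights to the number of sampled units. In this range, a spread of order $n^{-1/2}$ is the smallest compatible with uniform coverage, however many pairs are observed.

### 3.2 All pairs in the population

Now let $m=N$. Let $\overline{\mathcal S}(\eta)$ contain the designs that satisfy (B3) and for which, at every $y$, the *average* of $|\pi_S/\pi_4^0-1|$ over sets of four units is at most $\eta$. For this class we obtain the exact order at every tolerance.

**Theorem 3.3.** *If $m=N$, then for every $\eta\ge0$,*

$$c\{N^{-2}+\min(\eta,1/N)\}\ \le\ R(\overline{\mathcal S}(\eta))\ \le\ C\{N^{-2}+\min(\eta,1/N)\}.$$

*Proof.* Every set of four units occurs equally often in the sum in (10), so that inequality still holds. The upper bound and the lower bound $cN^{-2}$ follow as in Corollary 3.2.

For the remaining bound, put $\epsilon=b/\sqrt N$ for a small absolute constant $b$. Let $P$ and $Q$ have parameters $1/2$ and $(1+\epsilon)/2$, so that $z_e=\pm\epsilon$. Replace (2) and (4) by

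$$\tilde\mu(\sigma)=2^{-K}\prod_t\prod_{e\in\mathcal E_t}\big(1+z_e\chi_e\sigma_t\sigma_{u(e)}\big),\qquad Z=\sum_\sigma\tilde\mu(\sigma),\qquad\mu=\tilde\mu/Z.$$

Averaging over the unobserved outcomes again gives (3). The distribution $\mu$ is a Sherrington–Kirkpatrick measure, and we use the standard second moment calculation for it (compare Aizenman, Lebowitz and Ruelle, 1987). We have $\mathbb EZ=1$. With $\sigma$ uniform,

$$\mathbb EZ^2=\mathbb E_\sigma\prod_{u<t}(1+\epsilon^2\sigma_u\sigma_t)^4\le\mathbb E_\sigma\exp\Big\{2\epsilon^2\Big(\sum_t\sigma_t\Big)^2\Big\}\le(1-2b^2)^{-1/2}.$$

Thus $\mathbb E\|\mu-\tilde\mu\|_1=\mathbb E|Z-1|\le2b$.

The function $\log\mu$ is quadratic in $\sigma$. Its Hessian has independent centered entries above the diagonal, each bounded by $8\epsilon$. Such a matrix has norm $O(\epsilon\sqrt K)=O(b)$ with probability $1-o(1)$ (Vershynin, 2018, Corollary 4.4.8). Let $\mathcal G$ be this event. For small $b$, inequality (13) of Appendix A holds on $\mathcal G$ with constant at most $1.1$.

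Construct the design as in the proof of Theorem 2.1, using Lemma A.4 with $\alpha=1/2$ and $\kappa=1/10$. It satisfies (B3), and (7) gives

$$\mathbb E_{P,p}T\ge\tfrac12\big(\mathbb E_{Q,\mathrm{srs}}T-\tfrac12\big).$$

It remains to bound the average fourth moment on $\mathcal G$. Fix $x\in\{\pm1\}^K$ and put $F=x^\top\sigma$. By (13), both $F$ and $F-x_u\sigma_u$ have second moment at most $2K$. Also,

$$\operatorname{Var}_\mu(F^2\mid\sigma_{-u})\le4(F-x_u\sigma_u)^2 .$$

A second use of (13) gives $\mathbb E_\mu F^4\le20K^2$. Averaging over $x\sim\mu$ and expanding the fourth power yields

$$24\sum_{|S|=4}(\mathbb E_\mu\sigma_S)^2\le20K^2 .$$

By Cauchy–Schwarz, the average of $|\mathbb E_\mu\sigma_S|$ is $O(1/N)$. The same holds for $\nu$ by the two bounds in Lemma A.4. Hence $p\in\overline{\mathcal S}(C_2/N)$ for an absolute constant $C_2$.

For $\eta>0$, mix $p$ with srs, giving $p$ weight $\omega=\min(1,N\eta/C_2)$. The mixture lies in $\overline{\mathcal S}(\eta)$ and satisfies the hypothesis of Lemma A.5 with $\alpha=\omega/2$ and $\xi=\epsilon/4$. The risk is therefore at least $c\,\omega\epsilon^2\ge c\min(\eta,1/N)$. ∎

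At tolerance $1/N$, this minimax risk has the same order as the guarantee for the unweighted proportion under a completely arbitrary design of size $n$.

### 3.3 Outcomes on single units

A simpler version of the construction treats the setting of Theorem 2.1 of WS. It adapts the familiar fact that Chebyshev's inequality can be tight under pairwise independence.

**Proposition 3.4.** *Suppose that each unit has an independent Bernoulli$(\theta)$ outcome, observed when the unit is sampled. For $0<\xi\le1/16$ there is a design $p\in\mathcal S(1/N)$ under which every procedure satisfies*

$$\sup_\theta\ \mathbb E_{\theta,p}\,\Pi(|\vartheta-\theta|\ge\xi)\ \ge\ c\min\{1,1/(N\xi^2)\}.$$

*Proof.* Take $\theta_0=1/2-2\xi$, $\theta_1=1/2$ and $\epsilon=8\xi$. Let $z_i$ be the likelihood ratio for unit $i$ minus one, and in (2) use $\psi_t=\sum_{i:\,t(i)=t}\chi_iz_i$. Then $|\psi_t|\le2\epsilon\le1$, so $\tilde\mu$ is a product probability distribution. Averaging over unsampled outcomes gives (3).

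Put $\mu(\sigma)=\{\tilde\mu(\sigma)+\tilde\mu(-\sigma)\}/2$. Its second moments are $\psi_u\psi_v$, its fourth moments are at most $16\epsilon^4$ in absolute value, and $\mathbb E_\mu\sigma\sigma^\top\preceq(1+2N\epsilon^2)I$.

Lemma A.4 applies with $\alpha=c_0\min\{1,1/(N\epsilon^2)\}$ for a small absolute constant $c_0$. The resulting mixture has fourth moments $O(\alpha\epsilon^4)=O(c_0/N)$, so the design lies in $\mathcal S(1/N)$ when $c_0$ is small. Since $\mu\ge\tilde\mu/2$, we have $\mathbb E_{\theta_0,p}T\ge(\alpha/2)\,\mathbb E_{\theta_1,\mathrm{srs}}T$. Lemma A.5 completes the proof. ∎

Under (B3) with fixed sample size, the weighted Hellinger distance of WS equals the ordinary one, which is at least $|\vartheta-\theta|$. The order of the leading term in their bound therefore cannot be improved in this model.

## 4. Conclusions

For procedures that see inclusion probabilities through order three, the fourth order tolerance limits the information in the sample. In the household model with $8/n\le\eta\le r^2$, it determines the minimax risk up to constants, and pairwise weighting is optimal. A tolerance of order $1/(Nd)$ relative to srs, together with exact lower order agreement, restores the srs rate.

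The designs constructed here are worst cases that inspect the outcomes directly. They show what the inclusion probability conditions alone can guarantee. Faster rates for a particular survey must rest on further knowledge of its design. Under the pointwise conditions (B2) and (B4), the exact rate remains open when $d$ grows and $\eta$ is much larger than $r^2$.

## Appendix A. Enabling Lemmas

Lemmas A.1–A.3 concern the measures (2) and (4) for a fixed arrangement, with outcomes drawn from $P$. We assume that $0<\epsilon\le br$, that $b\le1/200$ is below a sufficiently small absolute constant, and that $N$ is large given $b$. Then

$$\epsilon\le b,\qquad d\epsilon^2\le b^2,\qquad|\ell_e|\le2\epsilon,\qquad|\ell_e-z_e|\le\epsilon^2 .$$

We distinguish *Case I*, where $d\epsilon\le b$, from *Case II*, where $d\epsilon>b$. In Case II the assumption $\epsilon\le br$ forces $d>\log N$, so

$$d\epsilon^2\le\frac{b^2}{\log N},\qquad\frac bN<\epsilon\le\frac b{\log N}. \tag{11}$$

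Matrix norms are operator norms. We often bound one by the largest absolute row or column sum.

**Lemma A.1.** *In Case I, $\mu=\tilde\mu$. In Case II, $\mathbb E\|\mu-\tilde\mu\|_1\le N^{-9}$.*

*Proof.* We have $\psi_t=\psi_t^*$ whenever both $|\log L_t^\pm|$ are at most $1/10$. In Case I this always holds, since $|\log L_t^\pm|\le4d\epsilon\le4b$.

In Case II, fix $\sigma$. Each $\log L_t^\pm$ is within $2b^2\le1/20$ of a sum of at most $2d$ of the $z_e$. By Hoeffding's inequality and (11),

$$\Pr(\psi_t\ne\psi_t^*)\le4\exp\{-1/(1600\,d\epsilon^2)\}\le4N^{-25}.$$

The variables $L_t^\pm$ are independent with mean one. Hence $\mathbb E\psi_t=0$ and $\mathbb E\psi_t^2\le2\{(1+\epsilon^2)^{2d}-1\}\le1$. Cauchy–Schwarz now gives $\mathbb E|\psi_t-\psi_t^*|\le N^{-10}$.

Because $1+\sigma_t\psi_t^*$ is positive, both it and $1+\sigma_t\psi_t$ have expected absolute value at most $1+2N^{-10}$. Factors with different $t$ are independent. Replacing them one at a time gives

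$$2^K\,\mathbb E|\mu(\sigma)-\tilde\mu(\sigma)|\le KN^{-10}(1+2N^{-10})^K\le N^{-9}.$$

Summing over $\sigma$ proves the lemma. ∎

**Lemma A.2.** *With probability at least $1-2N^{-4}$, we have $|\mathbb E_\mu\sigma_S|\le60\epsilon$ for all $|S|=2$ and $|\mathbb E_\mu\sigma_S|\le4000\epsilon^2$ for all $|S|=4$.*

*Proof.* Put $q=8\log N$. Let $\|\cdot\|_q$ be the $L^q(P)$ norm, and write $z_F=\prod_{e\in F}z_e$.

*Step 1: a moment inequality.* Suppose that the random coefficients $(c_F)$ are jointly independent of $(z_e)_{e\in\mathcal E_t}$. We claim that

$$\Big\|\sum_{\emptyset\ne F\subset\mathcal E_t}z_Fc_F\Big\|_q\le\frac12\max_F\|c_F\|_q . \tag{12}$$

In Case I this follows from the triangle inequality, since $(1+\epsilon)^{2d}-1\le1/2$.

In Case II we use Bonami's inequality (O'Donnell, 2014, Chapter 9). For independent uniform signs $\zeta_e$, real coefficients $a_F$ and $q\ge2$, it states that

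$$\Big\|\sum_Fa_F\zeta_F\Big\|_q^2\le\sum_F(q-1)^{|F|}a_F^2 .$$

Given $z$, draw independent signs with conditional means $z_e/\epsilon$. Unconditionally they are independent and uniform, and $z_F=\epsilon^{|F|}\mathbb E(\zeta_F\mid z)$. Apply Jensen's and Bonami's inequalities conditionally on $(c_F)$, and then the triangle inequality in $L^{q/2}$. The square of the left side of (12) is at most

$$\{(1+q\epsilon^2)^{2d}-1\}\max_F\|c_F\|_q^2\le(e^{16b^2}-1)\max_F\|c_F\|_q^2 ,$$

which proves (12).

*Step 2: a recursion.* Let $M(S)=\sum_\sigma\tilde\mu(\sigma)\sigma_S$, so $M(\emptyset)=1$. For nonempty $S$ of even size, put $t=\max S$ and $V=S\setminus\{t\}$. Summing out $\sigma_K,\dots,\sigma_t$ shows that $M(S)$ depends only on the outcomes in $\mathcal E_1,\dots,\mathcal E_t$, and that

$$M(S)=\sum_\sigma\tilde\mu(\sigma)\,\sigma_V\psi_t .$$

Expanding $L_t^\pm=\prod_{e\in\mathcal E_t}\{1+z_e(1\pm\chi_e\sigma_{u(e)})/2\}$ gives

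$$\psi_t=\sum_{\emptyset\ne F\subset\mathcal E_t}z_F\ 2^{1-|F|}\sum_{F'\subset F,\ |F'|\text{ odd}}\ \prod_{e\in F'}\chi_e\sigma_{u(e)} .$$

Therefore $M(S)=\sum_{F\ne\emptyset}z_Fc_F$, where $c_F$ is an average of terms $\pm M(V\triangle D)$ with $D\subset u(F)$ of odd size. Each set $V\triangle D$ has even size, lies in $\{1,\dots,t-1\}$ and contains $V\setminus u(F)$. In particular, the coefficients are independent of $(z_e)_{e\in\mathcal E_t}$.

*Step 3: induction on $\max S$.* We prove that

$$\|M(S)\|_q\le20\epsilon\quad(|S|=2),\qquad\|M(S)\|_q\le1400\epsilon^2\quad(|S|\ge4\text{ even}).$$

Note that $1400\epsilon^2\le20\epsilon\le1$. Group the sets $F$ by $W=u(F)\cap V$. The induction hypothesis gives $\|c_F\|_q\le\lambda_W$, where

$$\lambda_W=\begin{cases}1,&W=V,\\ 20\epsilon,&|V\setminus W|\in\{1,2\},\\ 1400\epsilon^2,&|V\setminus W|\ge3.\end{cases}$$

For nonempty $W$, split $F$ into the pairs $F_1$ with $u(e)\in V$ and the remaining pairs $F_2$. At most four pairs join any two blocks, so

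$$\sum_{F_1:\ u(F_1)=W}\epsilon^{|F_1|}\le\{(1+\epsilon)^4-1\}^{|W|}\le(5\epsilon)^{|W|}.$$

For fixed $F_1$, the sum of $z_{F_2}c_{F_1\cup F_2}$ over $F_2$, including the empty set, has norm at most $2\lambda_W$ by (12). The group indexed by $W$ thus contributes at most $2(5\epsilon)^{|W|}\lambda_W$.

If $|V|=1$, the group $W=\emptyset$ contributes at most $10\epsilon$ by (12). The group $W=V$ also contributes at most $10\epsilon$.

If $k=|V|\ge3$, apply (12) once to all groups with $|V\setminus W|\ge3$. Together they contribute at most $700\epsilon^2$. The other groups contribute at most

$$40\epsilon\Big\{\binom k2(5\epsilon)^{k-2}+k(5\epsilon)^{k-1}\Big\}+2(5\epsilon)^k .$$

This expression decreases in $k$, and at $k=3$ it equals $600\epsilon^2+3250\epsilon^3\le700\epsilon^2$. The induction is complete.

*Step 4: transfer to $\mu$.* By Markov's inequality, each $|M(S)|$ exceeds $\exp(1)$ times its norm bound with probability at most $N^{-8}$. There are at most $N^4$ sets of size two or four. By Lemma A.1 and (11),

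$$\Pr(\|\mu-\tilde\mu\|_1>\epsilon^2)\le N^{-7}/b^2\le N^{-4}.$$

Outside these events the stated bounds hold. ∎

The next lemma uses Theorem 2(1) of Anari et al. (2024), which we state as a Poincaré inequality. There are absolute constants $\beta_0,C_*>0$ with the following property. Let $\mu\propto e^H$ on $\{\pm1\}^K$, extend $H$ multilinearly, and suppose that $\beta=\max_\sigma\|\nabla^2H(\sigma)\|\le\beta_0$. Then every function $F$ satisfies

$$\operatorname{Var}_\mu F\le(1+C_*\beta)\sum_u\mathbb E_\mu\operatorname{Var}_\mu(F\mid\sigma_{-u}). \tag{13}$$

For symmetric $\mu$, taking $F$ linear gives $\mathbb E_\mu\sigma\sigma^\top\preceq(1+C_*\beta)I$.

**Lemma A.3.** *There is an absolute constant $C_0$ such that, with probability at least $1-N^{-5}$, $\ \mathbb E_\mu\sigma\sigma^\top\preceq(1+C_0b)I$.*

*Proof.* We first show that $\|A\|\le5b$ with this probability. In Case I, all absolute row and column sums of $A$ are at most $2d\epsilon\le2b$.

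In Case II, replacing each $\ell_e$ by $z_e$ changes $A$ by at most $d\epsilon^2\le b$ in norm. The new matrix is a sum of independent centered matrices $Z_e$, each with the single entry $\chi_ez_e/2$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that

$$\Pr\Big(\Big\|\sum_eZ_e\Big\|\ge x\Big)\le2K\exp\Big(-\frac{x^2}{2v+2Lx/3}\Big)$$

whenever $\|Z_e\|\le L$ and both $\|\sum_e\mathbb EZ_eZ_e^\top\|$ and $\|\sum_e\mathbb EZ_e^\top Z_e\|$ are at most $v$. By (11) we may take $L=b/(2\log N)$ and $v=b^2/(2\log N)$. At $x=4b$ the bound is $N^{1-48/7}\le N^{-5}$.

Now assume $\|A\|\le5b$. We have $\mu\propto e^H$, where

$$H(\sigma)=\sum_tG_t(x_t),\qquad x_t=\sigma_th_t,\qquad G_t(x)=\log\{1+\min(e^{\bar\ell_t},2)\varphi(x)\}.$$

The first four derivatives of every $G_t$ are bounded by an absolute constant. Fix $\sigma$, and let superscripts denote sign flips. Define $J_{uu}=0$ and, for $u\ne v$,

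$$J_{uv}=H(\sigma)-H(\sigma^u)-H(\sigma^v)+H(\sigma^{uv}).$$

For the multilinear extension, $J_{uv}=4\sigma_u\sigma_v\,\partial_u\partial_vH$. Hence $\|\nabla^2H(\sigma)\|=\|J\|/4$.

Flipping $\sigma_u$ with $u<t$ adds $a_{tu}=-2\sigma_tA_{tu}\sigma_u$ to $x_t$. The strictly lower triangular matrix $a$ has norm at most $10b$. Its entries are at most $8\epsilon$ in absolute value, and each row and column has at most $2d$ nonzero entries. Its entrywise square $a^{(2)}$ therefore has absolute row and column sums $O(b^2)$.

Let $u<v$. The terms of $H$ with $t<v$ contribute nothing to $J_{uv}$. The term $t=v$ contributes

$$-\{G_v'(x_v)+G_v'(-x_v)\}\,a_{vu}+O(a_{vu}^2).$$

The main part is a bounded diagonal matrix times $a$. After adding the transpose and the error, these contributions have norm $O(b)$.

A term with $t>v$ contributes

$$\int_0^{a_{tu}}\!\!\int_0^{a_{tv}}G_t''(x_t+y+y')\,dy\,dy'=G_t''(x_t)a_{tu}a_{tv}+\tfrac12G_t'''(x_t)\big(a_{tu}^2a_{tv}+a_{tu}a_{tv}^2\big)+O(\epsilon^2|a_{tu}a_{tv}|).$$

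Summed over $t$, the explicit terms form the off-diagonal part of

$$a^\top D_2\,a+(a^{(2)})^\top D_3\,a+a^\top D_3\,a^{(2)}$$

for bounded diagonal matrices $D_2$ and $D_3$. Removing the diagonal at most doubles a norm, so this part has norm $O(b^2)$. The remainder has absolute row sums $O(\epsilon^2(d\epsilon)^2)=O(b^4)$.

Thus $\|J\|=O(b)$ uniformly in $\sigma$, and (13) proves the lemma. ∎

**Lemma A.4.** *Let $\mu$ be any symmetric distribution on $\{\pm1\}^K$, and write $\mathbb E_\mu\sigma\sigma^\top=I+B$. Suppose that $B\preceq\kappa I$, $0<\alpha<1$ and $\alpha\kappa\le(1-\alpha)^2/5$. Put $\lambda=\alpha/(1-\alpha)$. Then there is a symmetric distribution $\nu$ such that $\alpha\mu+(1-\alpha)\nu$ has zero moments of orders one, two and three. Moreover, for an absolute constant $C$,*

$$\sum_vB_{uv}^2\le\kappa\quad\text{for all }u,\qquad|\mathbb E_\nu\sigma_S|\le C\lambda^2\max_{u,v\in S}B_{uv}^2\quad\text{for all }|S|=4 .$$

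*Proof.* Since $0\preceq I+B\preceq(1+\kappa)I$, we have $(I+B)^2\preceq(1+\kappa)(I+B)$. Comparing diagonal entries gives the first bound.

The hypothesis says that $\lambda(1+\lambda)\kappa\le1/5$, so $|\lambda B_{uv}|<1$. Define $\Gamma_{uu}=1$ and $\Gamma_{uv}=-\sin(\pi\lambda B_{uv}/2)$ for $u\ne v$. From $|\sin x-x|\le x^2$ and the first bound,

$$\Gamma\succeq\Big(1-\frac\pi2\lambda\kappa-\frac{\pi^2}4\lambda^2\kappa\Big)I\succeq\frac12I .$$

Let $\nu$ be the distribution of the signs of an $\mathcal N(0,\Gamma)$ vector. Sheppard's formula gives

$$\mathbb E_\nu\sigma_u\sigma_v=\frac2\pi\arcsin\Gamma_{uv}=-\lambda B_{uv}.$$

The second moments of the mixture therefore vanish, and its odd moments vanish by symmetry.

The expected product of the signs of four standardized Gaussian variables is a smooth function of their six correlations, on the compact convex set of correlation matrices that dominate $I/2$. It vanishes whenever at most one correlation is nonzero. Its value and gradient at $I$ are thus zero, and Taylor's theorem gives the second bound. ∎

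The last lemma is a form of Le Cam's two-point argument.

**Lemma A.5.** *Let $|\theta_1-\theta_0|=2\xi$ and $0<\alpha\le1$. Suppose that $p$ satisfies (B3) and that every statistic $T(s,Y_s)\in[0,1]$ obeys*

$$\mathbb E_{\theta_0,p}T\ge\alpha\big(\mathbb E_{\theta_1,\mathrm{srs}}T-\tfrac12\big).$$

*Then under the design $\bar p=(p+\mathrm{srs})/2$, every procedure satisfies*

$$\max_{j=0,1}\ \mathbb E_{\theta_j,\bar p}\,\Pi(|\vartheta-\theta_j|\ge\xi)\ge\alpha/8 .$$

*Proof.* By (B3) the released inclusion probabilities are constants. Hence $T=\Pi(|\vartheta-\theta_0|\ge\xi)$ is a function of $(s,Y_s)$ alone. Also, $\Pi(|\vartheta-\theta_1|\ge\xi)\ge1-T$. With $x=\mathbb E_{\theta_1,\mathrm{srs}}T$, the two expectations in the conclusion sum to at least

$$\frac\alpha2\Big(x-\frac12\Big)+\frac12(1-x)\ \ge\ \frac\alpha4 .$$

The larger of them is therefore at least $\alpha/8$. ∎
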